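# SHARP LOCAL ITERATION BOUNDS FOR LEVENBERG—MARQUARDT METHODS WITH TWO DAMPING PARAMETERS ON A CLASS OF LARGE RESIDUAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

Let $F$ be a smooth operator between real Hilbert spaces $H_1$ and $H_2$, and put $B(x)=[F'(x)]^*F'(x)$. A local minimum point $x^*$ of

$$\varphi(x)=\tfrac12\|F(x)\|^2 \tag{1}$$

can be sought by the iteration

$$x_{k+1}=x_k-\varepsilon_k\,(B(x_k)+\alpha_kI)^{-1}[F'(x_k)]^*F(x_k),\qquad \varepsilon_k>0,\quad \alpha_k\ge0. \tag{2}$$

For $\alpha_k=0$ this is the damped Gauss—Newton method, and for $\varepsilon_k=1$ it is the Levenberg—Marquardt method.

Vaarmann [1] proves convergence theorems for (2) with both parameters present. He recommends $\varepsilon$ because changing it requires no new inversion ([1], Remark 5). His weight $U^*U$ in place of $I$ is removed by the substitution $x\mapsto Ux$. In his theorems $\varepsilon_k$ increases to 1, and either the residual is small or the range of $F'$ is constant, so that damping is dispensable near the solution. We ask what the two parameters can achieve when damping is needed to the very end, and how many inversions $\varepsilon$ can save.

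Write $B=B(x^*)$ and $G=\varphi''(x^*)$. We consider problems for which

$$\kappa^{-1}I\le B\le I,\qquad c_1B^\theta\le G\le c_2B^\theta, \tag{3}$$

where $0<c_1\le1\le c_2$ and $\kappa\ge16$. If $\theta=1$, a constant $\varepsilon$ alone gives a local rate independent of $\kappa$. If $\theta=0$, a constant $\alpha$ alone does so. Throughout the paper $0<\theta<1$, and

$$\nu=\theta(1-\theta),\qquad T_m=\frac{2m}{\nu}\left(\kappa^{\nu/(2m)}-1\right). \tag{4}$$

The numbers $T_m$ decrease to $\ln\kappa$ as $m\to\infty$.

Suppose that $\varphi(x)-\varphi(x^*)$ is to be reduced by a factor $\delta\le(\ln\kappa)^{-2}$, with iterates near $x^*$ and with at most $m$ different values of $\alpha$. We show that the best possible number of steps, in the worst case over the class (3), has the exact order

$$T_m\ln(1/\delta).$$

The implied constants depend only on $\theta$ and $c_2/c_1$. The upper bound is attained, with probability at least $1/2$, by parameters drawn at random in advance. The lower bound holds on one problem, from one starting point, for all such parameter sequences, including those chosen with full knowledge of $F$.

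The lower bound also covers strategies with arbitrarily many values of $\alpha$. Apart from the factor $\ln(1/\delta)$, the necessary numbers of steps have the following orders.

| Restriction on the parameters | Lower bound |
|---|---|
| $\varepsilon_k=1$, any $\alpha_k$ | $\kappa^{\theta/2}$ |
| $\alpha_k=0$, any $\varepsilon_k$ | $\kappa^{(1-\theta)/2}$ |
| $\varepsilon_k$ nondecreasing, $\alpha_k$ nonincreasing | $\kappa^{\nu/2}$ |
| at most $m$ values of $\alpha$ | $T_m$ (attained) |
| none | $\ln\kappa$ (attained) |

Thus on the class (3) the two parameters together are exponentially better than either alone. The gain is lost if they are moved in opposite directions, as they are when $\varepsilon_k$ follows the rule of [1] and $\alpha_k=\alpha_0\xi^k$ with $\xi<1$.

Powell [2] showed that a line search cannot replace regularization when the derivative degenerates. Here $F'$ is injective and the minimum is nondegenerate. The closest earlier work known to us is that of Ruhe [3], who treats the Gauss—Newton method with line search locally as a linear iteration and accelerates it. Local convergence of the Levenberg—Marquardt method with nonzero residual is proved, for particular parameter rules, in [4–6]. Global complexity bounds for nonlinear systems are studied in [7]. For one fixed $\alpha$, including $\alpha=0$, our bounds come down to the classical Chebyshev theory of Richardson's method [8]. We know of no earlier sharp bound for (2) in which both parameters vary.

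Several tools are borrowed. Sums of resolvents are a standard approximation to fractional powers [9], and a random choice among preconditioners is analysed in [10]. Lower bounds by logarithmic potentials are familiar for polynomial iterations [11] and in rational approximation [12]. The integral (13) below comes from the minimum modulus theory of entire functions [13]. The new step is Lemma 3, which supplies one weight for all the steps of a run.

**1.** Put $\Delta(x)=\varphi(x)-\varphi(x^*)$, $\Lambda=\ln\kappa$ and $\Sigma=[-\Lambda,0]$. We first construct a problem of the class (3) on which the iteration is exactly linear.

**Lemma 1.** *Let $H_1=L^2(\Sigma)$, $(Bx)(s)=e^sx(s)$ and $S=\{x:\|x\|^2<1/(10\kappa)\}$. There exists an analytic operator $F$ from $S$ into a Hilbert space such that*

$$[F'(x)]^*F'(x)=B,\qquad \|F(x)\|^2=1+\langle B^\theta x,x\rangle,\qquad x\in S. \tag{5}$$

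*In particular, (3) holds with $x^*=0$ and $c_1=c_2=1$.*

**Proof.** Let $\eta=1/\kappa$ and

$$Q=\frac{B^\theta-B}{1-\eta},\qquad A=\left(\frac{B-\eta B^\theta}{1-\eta}\right)^{1/2}.$$

Since $\eta I\le B\le B^\theta\le I$, the operator $A$ is well defined and $0\le Q\le I$. Moreover,

$$A^2+\eta Q=B,\qquad A^2+Q=B^\theta .$$

For $|t|<\eta/10$ put

$$r(t)=\sqrt{1+(1-\eta)t+t^2},\qquad h(t)=\frac12-\frac t{\eta-2t}.$$

On this interval $h>3/8$, $r^2>0.9$ and $r'^2=(1-\eta+2t)^2/(4r^2)<1/3$. Let $\omega$ be a primitive of $(h-r'^2)^{1/2}/r$. The plane curve $\Gamma=r\,(\cos\omega,\sin\omega)$ is analytic and satisfies $|\Gamma|=r$ and $|\Gamma'|^2=h$.

Writing $y=Q^{1/2}x$ and $t=\|y\|^2$, define

$$F(x)=\left(Ax,\ \sqrt{\eta-2t}\;y,\ y\otimes y,\ \Gamma(t)\right)\in H_1\oplus H_1\oplus L^2(\Sigma^2)\oplus\mathbb R^2 .$$

Then

$$\|F(x)\|^2=\|Ax\|^2+(\eta-2t)t+t^2+r^2=1+\|Ax\|^2+t=1+\langle B^\theta x,x\rangle .$$

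For $v\in H_1$ put $u=Q^{1/2}v$ and $d=2\langle y,u\rangle$. The last three components of $F'(x)v$ have the squared norms

$$(\eta-2t)\|u\|^2-d^2+\frac{td^2}{\eta-2t},\qquad 2t\|u\|^2+\frac{d^2}2,\qquad h(t)d^2 .$$

Their sum is $\eta\|u\|^2$. Hence $\|F'(x)v\|^2=\langle(A^2+\eta Q)v,v\rangle=\langle Bv,v\rangle$. ∎

By (5), $[F'(x)]^*F(x)=B^\theta x$. A step of (2) with parameters $(\varepsilon,\alpha)$ therefore multiplies $x(s)$ by $1-z(s)$, where

$$z(s)=\frac{\varepsilon e^{\theta s}}{e^s+\alpha}. \tag{6}$$

**Remark 1.** For injective $F'$, $U=I$ and exact pseudoinverses, the restriction $N<1$ needed in Theorem 1A of [1] implies $(1-N)B\le G\le(1+N)B$. This is the case $\theta=1$. Intermediate exponents arise under nonlinearity conditions of the kind used for ill-posed problems. If $\|F''(x^*)(u,v)\|\le c\|F'(x^*)u\|\,\|v\|$, then $(G-B)^2\le c^2\|F(x^*)\|^2B$. For $B\le I$ it follows that $G\le(1+c\|F(x^*)\|)B^{1/2}$.

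**2.** Let $\beta=\min\{\theta,1-\theta\}$. For $\sigma\in\Sigma$ put

$$V_\sigma(s)=\max\{\theta(\sigma-s),\ (1-\theta)(s-\sigma)\},$$

so that $\beta|s-\sigma|\le V_\sigma(s)\le|s-\sigma|$. Denote by $\sigma(\alpha)$ the point of $\Sigma$ nearest to $\ln\alpha$, with $\sigma(0)=-\Lambda$. Then

$$\tfrac12e^{-V_{\sigma(\alpha)}(s)}\le\frac{z(s)}{z(\sigma(\alpha))}\le2e^{-V_{\sigma(\alpha)}(s)},\qquad s\in\Sigma. \tag{7}$$

Indeed, replacing $e^s+\alpha$ by $\max\{e^s,\alpha\}$ in (6) changes $z$ by a factor between 1 and 2, and it turns the quotient in (7) into $e^{-V_{\sigma(\alpha)}(s)}$.

We say that a pair $(\varepsilon,\alpha)$ is *anchored* at $\sigma\in\Sigma$ if

$$z(\sigma)\ge\tfrac12\qquad\text{or}\qquad z\le e^{-V_\sigma}\ \text{ on }\Sigma. \tag{8}$$

The *width* of a finite set of pairs is the largest number of its members that can be arranged so that both $\varepsilon$ and $\alpha$ strictly increase. The width exceeds neither the number of different values of $\alpha$ nor that of $\varepsilon$. It equals 1 if $\varepsilon_k$ is nondecreasing and $\alpha_k$ is nonincreasing.

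**Lemma 2.** *For a finite set of pairs of width at most $m$ there exist $\sigma_1,\dots,\sigma_m\in\Sigma$ such that every pair is anchored at one of these points.*

**Proof.** Label each pair by the greatest length of a sequence of pairs that ends at it and strictly increases in both coordinates. There are at most $m$ labels. Two pairs with the same label satisfy $(\varepsilon-\varepsilon')(\alpha-\alpha')\le0$. Hence the pairs with a given label can be ordered so that $\varepsilon$ does not decrease and $\alpha$ does not increase.

Join them in this order by segments. Prolong the path at both ends, with $\alpha$ constant, to $\varepsilon=0$ and to $\varepsilon=\infty$. Along the path the function $z$ is pointwise nondecreasing. The number $z(\sigma(\alpha))$ varies continuously from $0$ to $\infty$, so it equals $1/2$ at some point $(\varepsilon_*,\alpha_*)$.

Take $\sigma=\sigma(\alpha_*)$. The pairs after this point satisfy the first condition in (8). By (7), the pairs before it satisfy the second. ∎

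**Lemma 3.** *There exist $\gamma\in(0,\frac12)$ and $K,C_0>0$, depending only on $\theta$, with the following property. Let $\sigma_1,\dots,\sigma_m\in\Sigma$ and*

$$V=\min_jV_{\sigma_j},\qquad w=e^{V/2}+Ke^{\gamma V}. \tag{9}$$

*Then every pair anchored at one of the points $\sigma_j$ satisfies*

$$\int_\Sigma w(s)\ln|1-z(s)|\,ds\ge-C_0. \tag{10}$$

**Proof.** Put $\zeta=\ln z$ and $p=e^s/(e^s+\alpha)$. Then

$$\zeta'=\theta-p,\qquad \zeta''=-p(1-p). \tag{11}$$

The inequality $|\zeta'|\ge\beta/2$ holds on at most two intervals. On each of them the set $\{|\zeta|\le t\}$ has length at most $4t/\beta$. On the remaining interval $\zeta''\le-\beta^2/4$. It consists of at most two intervals of monotonicity, and on each of these the same set has length at most $4\sqrt t/\beta$. Thus

$$\operatorname{mes}\{s\in\Sigma:|\zeta(s)|\le t\}\le16\sqrt t/\beta,\qquad 0<t\le1. \tag{12}$$

For $z\ge1/2$ we have $|1-z|\ge|\zeta|/2$. It follows from (12) that $\ln|1-z|$ is integrable, and that the integral of its negative part over $\{z>1/2\}$ is bounded in terms of $\theta$ alone.

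We now fix the constants. For $0<\lambda<1$ let

$$J_\lambda(Y)=\int_{-\infty}^Ye^{-\lambda y}\ln|1-e^y|\,dy .$$

Integration by parts gives the classical formula

$$J_\lambda(\infty)=\frac1\lambda\ \mathrm{p.v.}\!\int_0^\infty\frac{t^{-\lambda}}{t-1}\,dt=\frac\pi\lambda\cot\pi\lambda . \tag{13}$$

Take $\gamma=\frac12-\frac\beta{16}$ and $K=4/J_\gamma(\infty)>0$. Since $J_{1/2}(\infty)=0$, we have $J_{1/2}(Y)\ge-\int_Y^\infty ye^{-y/2}dy$ for $Y>0$. We can therefore choose $Y_0\ge2$, depending only on $\theta$, so that

$$J_{1/2}(Y)\ge-e^{-Y/4},\qquad KJ_\gamma(Y)\ge2,\qquad Y\ge Y_0. \tag{14}$$

Let the pair be anchored at $\sigma=\sigma_j$, and put $\sigma'=\sigma(\alpha)$ and $Y=\zeta(\sigma')$. By (7),

$$|s-\sigma'|\le(Y+2)/\beta\qquad\text{whenever } s\in\Sigma,\ z(s)\ge\tfrac12. \tag{15}$$

There are two cases.

A. *Either $z\le e^{-V_\sigma}$ on $\Sigma$, or $z(\sigma)\ge1/2$ and $Y\le Y_0$.*

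Then $z\le C_1e^{-V_\sigma}$ with $C_1=C_1(\theta)$. Under the second alternative this follows from (7), (15) and $|V_\sigma-V_{\sigma'}|\le|\sigma-\sigma'|$. Also $w\le(1+K)e^{V_\sigma/2}$. Where $z\le1/2$, we get

$$w\ln|1-z|\ge-2wz\ge-2C_1(1+K)e^{-\beta|s-\sigma|/2}.$$

Where $z>1/2$, we have $w\le(1+K)\sqrt{2C_1}$, and the bound deduced from (12) applies. Together these estimates give (10).

B. *$z(\sigma)\ge1/2$ and $Y>Y_0$.*

By (11), $\zeta$ has a unique maximum point $s_*$ on $\Sigma$, and $\zeta(s_*)\ge Y>\ln2$. We show that the integrals over $[-\Lambda,s_*]$ and $[s_*,0]$ are both nonnegative.

Consider the first interval. If $z\ge2$ throughout it, there is nothing to prove. Otherwise it contains a point $s_0<s_*$ with $z(s_0)=2$. On this interval $\ln|1-z|$ is negative to the left of $s_0$ and positive to the right.

For $\lambda\in\{\gamma,\frac12\}$ put

$$\rho_\lambda=e^{\lambda(V+\zeta)}/|\zeta'| .$$

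The function $V$ is piecewise linear with slopes $-\theta$ and $1-\theta$. On $[-\Lambda,s_*)$ we have $p<\theta$, so almost everywhere

$$(\ln\rho_\lambda)'=\lambda(V'+\theta-p)+\frac{p(1-p)}{\theta-p}\ge-\lambda p+p\ge0 .$$

Consequently $(\rho_\lambda-\rho_\lambda(s_0))\ln|1-z|\ge0$ there. The substitution $y=\zeta(s)$ gives

$$\int_{-\Lambda}^{s_*}e^{\lambda V}\ln|1-z|\,ds\ \ge\ \rho_\lambda(s_0)\int_{\zeta(-\Lambda)}^{\zeta(s_*)}e^{-\lambda y}\ln|1-e^y|\,dy\ \ge\ \rho_\lambda(s_0)J_\lambda(Y). \tag{16}$$

The last step uses $\zeta(-\Lambda)<\ln2<Y\le\zeta(s_*)$ and the sign of the integrand.

Applying (15) to $s_0$ and to $\sigma$, we find

$$V(s_0)\le|s_0-\sigma|\le2(Y+2)/\beta\le4Y/\beta .$$

Hence $(\frac12-\gamma)V(s_0)\le Y/4$. Now (14) and (16) yield

$$\int_{-\Lambda}^{s_*}w\ln|1-z|\,ds\ \ge\ \frac{2e^{\gamma V(s_0)}-\sqrt2\,e^{V(s_0)/2-Y/4}}{|\zeta'(s_0)|}\ \ge\ 0 .$$

On $(s_*,0]$ we have $p>\theta$ and

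$$(\ln\rho_\lambda)'=\lambda(V'+\theta-p)-\frac{p(1-p)}{p-\theta}\le\lambda(1-p)-(1-p)\le0 .$$

So $\rho_\lambda$ again does not decrease as $s$ approaches $s_*$, and the same argument applies with the direction of $s$ reversed. ∎

**3.** We can now prove the lower bounds.

**Theorem 1.** *Let $0<\theta<1$ and $\kappa\ge16$, let $F$ and $S$ be as in Lemma 1, and suppose that*

1° *$x_0(s)=\tau e^{-\theta s/2}$ with $\tau\ne0$;*

2° *$x_0,\dots,x_n$ lie in $S$ and satisfy (2) with arbitrary $\varepsilon_k>0$, $\alpha_k\ge0$.*

*Then*

$$\Delta(x_n)\ge\frac1{\ln\kappa}\,e^{-Cn/T}\,\Delta(x_0), \tag{17}$$

*where $C$ depends only on $\theta$, and $T$ may be taken as follows.*

A. *If the pairs $(\varepsilon_k,\alpha_k)$, $k<n$, form a set of width at most $m$, then $T=T_m$. In particular, $T=\ln\kappa$ is always admissible.*

B. *If all $\varepsilon_k=1$, then $T=\kappa^{\theta/2}-1$. If all $\alpha_k=0$, then $T=\kappa^{(1-\theta)/2}-1$. If every step has $\varepsilon_k=1$ or $\alpha_k=0$, then $T=T_1$.*

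*In each case the inequality $\Delta(x_n)\le\delta\Delta(x_0)$ with $0<\delta\le(\ln\kappa)^{-2}$ requires*

$$n\ge\frac T{2C}\ln\frac1\delta . \tag{18}$$

**Proof.** Let $z_k$ be the function (6) of the $k$-th step, and put $\Pi=\prod_{k<n}(1-z_k)$. By (5) and 1°,

$$\frac{\Delta(x_n)}{\Delta(x_0)}=\frac1\Lambda\int_\Sigma\Pi^2\,ds. \tag{19}$$

Suppose that every pair is anchored at one of the points $\sigma_1,\dots,\sigma_m$. Define $V$ and $w$ by (9), and let $W=\int_\Sigma w\,ds$. We have $|(\ln w)'|\le1/2$, and on one side of a maximum point of $w$ the interval $\Sigma$ has length at least $\Lambda/2$. Since $\kappa\ge16$,

$$W\ge2(1-e^{-\Lambda/4})\max w\ge\max w .$$

Jensen's inequality and Lemma 3 now give

$$\int_\Sigma\Pi^2ds\ge\int_\Sigma\Pi^2\,\frac wW\,ds\ge\exp\left(\frac2W\sum_{k<n}\int_\Sigma w\ln|1-z_k|\,ds\right)\ge e^{-2C_0n/W}.$$

Thus (17) holds with $C=2C_0$ and any positive $T\le\int_\Sigma e^{V/2}ds$. It remains to estimate this integral.

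A. Take the points $\sigma_j$ from Lemma 2. The set $\{V_\sigma\le t\}$ has length at most $t/\theta+t/(1-\theta)=t/\nu$, so $\operatorname{mes}\{V\le t\}\le mt/\nu$. The increasing rearrangement of $V$ at $u\in[0,\Lambda]$ is therefore at least $\nu u/m$, and

$$\int_\Sigma e^{V/2}ds\ge\int_0^\Lambda e^{\nu u/(2m)}du=T_m\ge\Lambda .$$

B. Every pair $(1,\alpha)$ is anchored at $0$. Indeed, $z(0)\ge1/2$ if $\alpha\le1$, and $z\le e^{\theta s}=e^{-V_0}$ if $\alpha>1$. With this single anchor,

$$\int_\Sigma e^{V/2}ds=\frac2\theta\left(\kappa^{\theta/2}-1\right).$$

Every pair $(\varepsilon,0)$ is anchored at $-\Lambda$, because $z=z(-\Lambda)e^{-V_{-\Lambda}}$. This anchor gives the same integral with $1-\theta$ in place of $\theta$.

With both anchors, $\operatorname{mes}\{s\in\Sigma:V\le t\}\le t/\nu$, and the computation in A gives $T_1$.

Finally, (17) and $\Delta(x_n)\le\delta\Delta(x_0)$ imply $Cn/T\ge\ln\frac1{\delta\Lambda}\ge\frac12\ln\frac1\delta$, which is (18). ∎

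**Remark 2.** If $\varepsilon_k\le1$, as in [1], then $|1-z_k|\le\kappa$. The iterates then lie in $S$ automatically as soon as $\kappa^nx_0\in S$.

**Remark 3.** The effect also occurs for quadratic operators in finitely many variables. The operator

$$F_0(x)=\left(B^{1/2}x,\ 1+\tfrac12\langle(B^\theta-B)x,x\rangle\right)$$

is defined everywhere and has the same $B$ and $G$ at $x^*=0$. Fix $n$ and let $\varepsilon_k\le1$. Since $B(x)\ge\kappa^{-1}I$, we have $x_n=\Pi x_0+o(\tau)$ uniformly in the parameters.

The functions $\Pi^2$ have a common Lipschitz constant, and their mean values (19) are at least $\Lambda^{-1}e^{-Cn/\Lambda}$. Hence $\Sigma$ may be replaced by a sufficiently fine uniform grid. For sufficiently small $\tau$, (17) then holds for $F_0$ with an additional factor $1/2$.

For $\theta\ge1/2$ this operator satisfies

$$\|F_0(y)-F_0(x)-F_0'(x)(y-x)\|\le\tfrac12\|y-x\|\,\|F_0(y)-F_0(x)\| .$$

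This is Hanke's nonlinearity condition [14], with a constant independent of $\kappa$.

**Remark 4.** Theorem 1 concerns the family (2). It says nothing about methods that combine earlier directions, use second derivatives, or adapt the weight operator to the problem. We do not claim that the bounds of part B are attained on the whole class (3).

**4.** We next show that part A of Theorem 1 is sharp for every $m$. Put

$$R=\kappa^{\nu/m},\qquad l=\lceil\sqrt R\,\rceil,\qquad a_j=R^{-1/(1-\theta)}\kappa^{-(j-1)/m},\quad j=1,\dots,m .$$

Let $t_1,\dots,t_l$ be the zeros of the Chebyshev polynomial of degree $l$ for the interval $[1/R,1]$. The *$j$-th cycle* consists of $l$ steps of (2) with

$$\alpha=a_j,\qquad \varepsilon=\frac{a_j^{1-\theta}}{c_2t_i},\qquad i=1,\dots,l. \tag{20}$$

Since $a_j^{1-\theta}\le1/R\le t_i$, all these values of $\varepsilon$ lie in $(0,1]$.

**Theorem 2.** *Suppose that*

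1° *$F$ is twice continuously Fréchet differentiable near a stationary point $x^*$ of $\varphi$;*

2° *the inequalities (3) hold;*

3° *the iteration consists of cycles (20) whose indices are independent and uniformly distributed on $\{1,\dots,m\}$.*

*Then $x^*$ has a neighbourhood, depending on $F$ and the parameters, such that for every $x_0$ in it the iterates converge to $x^*$ and*

$$\mathbb E\,\Delta(x_{rl})\le2\left(1-\frac{c_1}{7c_2m}\right)^r\Delta(x_0),\qquad r=0,1,\dots \tag{21}$$

**Proof.** Let $q(t)=\prod_{i=1}^l(1-t/t_i)$. On $[1/R,1]$ the Chebyshev estimate gives

$$|q(t)|\le2\left(\frac{\sqrt R-1}{\sqrt R+1}\right)^l\le2e^{-2}<\frac12 .$$

On $[0,1/R]$ the polynomial $q$ is positive and convex, so $q(t)\le1-Rt/2$ there. Hence

$$1-q(t)^2\ge\frac12\,\frac{Rt}{1+Rt},\qquad0\le t\le1. \tag{22}$$

Introduce

$$P_j=c_2^{-1}a_j^{1-\theta}(B+a_jI)^{-1},\qquad Z_j=G^{1/2}P_jG^{1/2},\qquad u=G^{1/2}(x-x^*).$$

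A step of (2) leaves $x^*$ fixed and has there the derivative $I-\varepsilon(B+\alpha I)^{-1}G$. The $j$-th cycle therefore acts as

$$u\mapsto q(Z_j)u+o(\|u\|). \tag{23}$$

From $a^{1-\theta}b^\theta\le a+b$ we get $G\le c_2B^\theta\le P_j^{-1}$. So the spectrum of $Z_j$ is a compact subset of $(0,1]$. By (22), $\|q(Z_j)\|<1$ and

$$I-q(Z_j)^2\ge\tfrac12(I+R^{-1}Z_j^{-1})^{-1}=\tfrac12G^{1/2}(G+R^{-1}P_j^{-1})^{-1}G^{1/2}. \tag{24}$$

By (3), $G+R^{-1}P_j^{-1}\le c_2f_j(B)$, where

$$f_j(b)=b^\theta\left[1+R^{-1}(b/a_j)^{1-\theta}+R^{-1}(a_j/b)^\theta\right].$$

We have $f_j(b)\le3b^\theta$ on the interval

$$[a_jR^{-1/\theta},\ a_jR^{1/(1-\theta)}]=[\kappa^{-j/m},\ \kappa^{-(j-1)/m}],$$

and these intervals cover the spectrum of $B$. Inversion reverses the order of positive definite operators, whether or not they commute. Therefore

$$\sum_{j=1}^m(G+R^{-1}P_j^{-1})^{-1}\ge\frac1{c_2}\sum_{j=1}^mf_j(B)^{-1}\ge\frac1{3c_2}B^{-\theta}\ge\frac{c_1}{3c_2}G^{-1}.$$

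Together with (24) this gives

$$\frac1m\sum_{j=1}^m\|q(Z_j)u\|^2\le\left(1-\frac{c_1}{6c_2m}\right)\|u\|^2 .$$

By (23), in a sufficiently small ball $\|u\|\le\varrho$ every cycle is well defined and reduces $\|u\|$ by a fixed factor less than 1. The ball is thus invariant under the cycles, and the iterates converge. If $\varrho$ is small enough, the mean of $\|u\|^2$ after one cycle is at most $1-c_1/(7c_2m)$ times its value before the cycle. Since $\Delta(x)=\frac12\|u\|^2(1+o(1))$, a further decrease of $\varrho$ yields (21). ∎

**Corollary.** *Let conditions 1° and 2° of Theorem 2 hold, let $m\ge1$ and $0<\delta\le1/2$, and let $x_0$ be sufficiently close to $x^*$. With at most $m$ values of $\alpha$ and with $\varepsilon_k\le1$, the inequality $\Delta(x_n)\le\delta\Delta(x_0)$ can be reached, with probability at least $1/2$, in*

$$n\le C'\,\frac{c_2}{c_1}\,T_m\ln\frac1\delta$$

*steps, where $C'$ depends only on $\theta$.*

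**Proof.** Apply Theorem 2 with $m'=\min\{m,\lceil\Lambda\rceil\}$ in place of $m$. By Markov's inequality, $\lceil7(c_2/c_1)m'\ln(4/\delta)\rceil$ cycles suffice. So we need only bound $m'l$ by a multiple of $T_m$.

If $m'=m$, then $m\le2\Lambda$ and $\sqrt R\ge e^{\nu/4}$. Hence $l\le2\sqrt R\le2(\sqrt R-1)/(1-e^{-\nu/4})$, and the bound follows from (4). If $m'<m$, then $l=2$ and $m'l\le4\Lambda\le4T_m$. ∎

**Remark 5.** In Theorem 2 one may replace $B(x_k)$ by $B(x_0)$. This changes the linear part of (23) by an operator that tends to zero as $x_0\to x^*$, which the proof tolerates. Only $m$ operators are then inverted in the whole run. Theorem 1 applies to this variant too, because $B(x)$ is constant in Lemma 1. Thus $T_m$ gives the exact order of the trade-off between inversions and iterations. For $\theta=1/2$, one, two and three inversions correspond to $\kappa^{1/8}$, $\kappa^{1/16}$ and $\kappa^{1/24}$ steps per digit.

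**5.** The order $\ln\kappa$ can be reached without knowing $\theta$, $c_1$ or $c_2$, and on a wider class of problems. Let $\psi$ be a positive function on $(0,1]$ such that $\psi(b)$ is nondecreasing, $\psi(b)/b$ is nonincreasing and $\psi(1)=1$. Put $M=\lceil\log_2\kappa\rceil$ and $\mathcal A=\{2^{-1},\dots,2^{-M}\}$.

**Theorem 3.** *Let condition 1° of Theorem 2 hold, let*

$$\kappa^{-1}I\le B\le I,\qquad c_1\psi(B)\le G\le c_2\psi(B),$$

*and let $x_0$ be sufficiently close to $x^*$.*

A. *If the $\alpha_k$ are independent and uniformly distributed on $\mathcal A$, and $\varepsilon_k$ minimizes $\varphi(x_{k+1})$ over $[0,1]$, then*

$$\mathbb E\,\Delta(x_k)\le\left(1-\frac{c_1}{4c_2M}\right)^k\Delta(x_0). \tag{25}$$

B. *If $(\varepsilon_k,\alpha_k)$ minimizes $\varphi(x_{k+1})$ over $[0,1]\times\mathcal A$, then (25) holds without the expectation.*

**Proof.** For $a\in\mathcal A$ put

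$$\varepsilon(a)=\frac a{c_2\psi(a)}\le1,\qquad P_a=\varepsilon(a)(B+aI)^{-1},\qquad Z_a=G^{1/2}P_aG^{1/2}.$$

By the properties of $\psi$, the quotient

$$\frac{a\,\psi(b)}{\psi(a)(b+a)}$$

is at most 1 for all $b\in(0,1]$, and at least $1/3$ for $b\in[a,2a]$. These intervals cover the spectrum of $B$. Hence $P_a\le G^{-1}$ and $\sum_aP_a\ge\frac{c_1}{3c_2}G^{-1}$. Since $0\le Z_a\le I$ implies $(I-Z_a)^2\le I-Z_a$, we obtain

$$\frac1M\sum_{a\in\mathcal A}\|(I-Z_a)u\|^2\le\left(1-\frac{c_1}{3c_2M}\right)\|u\|^2 .$$

Let $x^{(a)}$ be the result of the step $(\varepsilon(a),a)$ from $x$. Linearizing as in (23), we have for all $x$ near $x^*$

$$\frac1M\sum_{a\in\mathcal A}\Delta(x^{(a)})\le\left(1-\frac{c_1}{4c_2M}\right)\Delta(x). \tag{26}$$

Choose a ball $\|u\|\le\varrho$ in which (26) holds, $\Delta(x)\ge\|u\|^2/4$, and every step with parameters in $[0,1]\times\mathcal A$ multiplies $\|u\|$ by at most some $L\ge1$. Neither rule increases $\Delta$, so the part of this ball where $\Delta\le\varrho^2/(4L^2)$ is invariant under both.

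Minimization over $\varepsilon$ can only decrease each term on the left of (26), which proves A. The least term does not exceed the mean, which proves B. ∎

By part A of Theorem 1, the factor $M$ in (25) cannot be replaced by $o(\ln\kappa)$ for any rule of choosing the parameters, already for $\psi(b)=b^{1/2}$.

## REFERENCES

1. *Vaarmann, O.* Solution of nonlinear least squares problems by Levenberg—Marquardt type methods // Proc. Acad. Sci. ESSR. Phys. Math., 1989, **38**, № 2, 146–153.
2. *Powell, M. J. D.* A hybrid method for nonlinear equations // Numerical Methods for Nonlinear Algebraic Equations (ed. P. Rabinowitz). London, Gordon and Breach, 1970, 87–114.
3. *Ruhe, A.* Accelerated Gauss—Newton algorithms for nonlinear least squares problems // BIT, 1979, **19**, 356–367.
4. *Behling, R., Gonçalves, D. S., Santos, S. A.* Local convergence analysis of the Levenberg—Marquardt framework for nonzero-residue nonlinear least-squares problems under an error bound condition // J. Optim. Theory Appl., 2019, **183**, 1099–1122.
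5. *Bergou, E., Diouane, Y., Kungurtsev, V.* Convergence and complexity analysis of a Levenberg—Marquardt algorithm for inverse problems. arXiv:2004.03005, 2020.
6. *Filippozzi, R., Boos, E., Gonçalves, D. S., Bazán, F.* Convergence analysis of Levenberg—Marquardt method with singular scaling for nonzero residue nonlinear least-squares problems. arXiv:2408.10370, 2024.
7. *Yudin, N., Gasnikov, A.* Optimal Gauss—Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.
8. *Young, D.* On Richardson's method for solving linear systems with positive definite matrices // J. Math. and Phys., 1953, **32**, 243–255.
9. *Bonito, A., Pasciak, J. E.* Numerical approximation of fractional powers of elliptic operators // Math. Comput., 2015, **84**, 2083–2110.
10. *Griebel, M., Oswald, P.* Greedy and randomized versions of the multiplicative Schwarz method // Linear Algebra Appl., 2012, **437**, 1596–1610.
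11. *Driscoll, T. A., Toh, K.-C., Trefethen, L. N.* From potential theory to matrix iterations in six steps // SIAM Rev., 1998, **40**, 547–578.
12. *Newman, D. J.* Rational approximation to $|x|$ // Michigan Math. J., 1964, **11**, 11–14.
13. *Boas, R. P.* Entire Functions. New York, Academic Press, 1954.
14. *Hanke, M.* A regularizing Levenberg—Marquardt scheme, with applications to inverse groundwater filtration problems // Inverse Problems, 1997, **13**, 79–95.

## SUMMARY

The Levenberg—Marquardt iteration with step length $\varepsilon$ and regularization parameter $\alpha$ is studied near a minimum point. There the Gauss—Newton operator has its spectrum in $[1/\kappa,1]$, $\kappa\ge16$, and the Hessian is spectrally equivalent to its power $\theta\in(0,1)$. With at most $m$ values of $\alpha$, the optimal worst-case number of steps for relative accuracy $\delta\le(\ln\kappa)^{-2}$ in the functional has the order $m(\kappa^{\theta(1-\theta)/(2m)}-1)\ln(1/\delta)$. The lower bound holds for all such parameter sequences whose iterates stay in the domain of an explicit example. The upper bound is local and is attained by a randomized rule. On this class either parameter alone requires a power of $\kappa$ steps per digit, and so does any rule with nondecreasing $\varepsilon$ and nonincreasing $\alpha$. With both parameters free, the exact order is $\ln\kappa$ steps per digit.
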